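\documentclass[twoside,11pt]{article}

\usepackage{natbib}
\usepackage[colorlinks=false,allbordercolors={1 1 1}]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\BS}{\mathbf{\Sigma}}
\newcommand{\BO}{\mathbf{\Omega}}
\newcommand{\BD}{\mathbf{\Delta}}
\newcommand{\BG}{\mathbf{\Gamma}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\T}{^{\rm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

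\title{\textbf{On the Sample Complexity of Multi-Task Learning of Gaussian Graphical Models without Task Labels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study structure learning for $K$ Gaussian graphical models on $N$ variables when the task that produced each sample is not recorded.
For zero-mean, well-conditioned models with edge strength at least $\kappa$, and for every fixed $K\ge2$, we show that
\[
\Theta\big(\kappa^{-(8-8/K)}\log N+\kappa^{-(4K-2)}\big)
\]
samples are necessary and sufficient to recover all the graphs with their edge signs.
The rate is attained in polynomial time, with no separation between tasks, no initial estimate and no incoherence condition.
It follows from a sharp bound for entrywise estimation of the covariance matrices of a Gaussian mixture, which does not require sparsity.
We also show that a logarithmic number of samples suffices for sparse models with arbitrary condition number.
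Finally, if samples arrive in unlabelled pairs from a common task, the optimal exponent in the first term drops to $4$.
\end{abstract}

\section{Introduction}

The graph of a Gaussian graphical model records which pairs of variables interact directly.
A central result of high-dimensional statistics is that a sparse graph can be recovered from a number of samples that is logarithmic in the number of variables \citep{Meinshausen06,Ravikumar11}.
Data often come from several populations, or \emph{tasks}, each with its own graph.
\citet{Honorio12} proved logarithmic upper and lower bounds for this multi-task problem, when every sample is labelled with its task.

In many applications the labels are missing.
A gene expression study may contain unrecognized subtypes of a cancer, and a brain imaging study may contain subjects with an undiagnosed condition.
Pooling the data does not recover the graphs, since an edge that is positive in one task and negative in another can cancel.
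Clustering the data first does not work in general either: two tasks that differ in a few weak edges overlap so much that no sample can be classified reliably.
\citet{Honorio12} list unknown task assignments as the first open direction of their work.

In this paper, we determine the sample complexity of this problem.
Let $N$ be the number of variables, $K\ge2$ the number of tasks and $\kappa$ the smallest partial correlation of an edge.
Our contributions are as follows.
First, we give a polynomial-time method that recovers the signed graph of every task from $O(\kappa^{-(8-8/K)}\log N+\kappa^{-(4K-2)})$ unlabelled samples, for well-conditioned models.
The tasks may be arbitrarily close to each other.
Second, we prove that both terms are necessary for any method.
The second exponent is familiar from mixtures in fixed dimension.
The first one is new, and it stays below $8$ for every $K$.
Thus, the exponent that grows with the number of tasks does not multiply $\log N$.
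Third, we show that $O(\kappa^{-(4K-2)}d\log N)$ samples suffice for graphs of degree $d$, with no bound on the eigenvalues.
Fourth, we find the sample complexity when samples come in unlabelled groups, such as several scans of one subject.

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:prelims} defines the problem.
Section~\ref{sec:consistency} states the upper and lower bounds.
Section~\ref{sec:method} describes the method, and Section~\ref{sec:conclusions} lists what remains open.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\begin{table}
\begin{center}
\begin{footnotesize}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$\e_i$ & the $i$-th standard basis vector\\
$\|\A\|_\infty$ & largest absolute entry of $\A$\\
$\|\A\|_2$ & spectral norm of $\A$\\
$\|\A\|_*$ & largest absolute row sum of $\A$\\
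$\A_{SS}$ & submatrix with rows and columns in $S$\\
$\av{f}$ & average over tasks, $\sum_kw_kf_k$\\
$\DD$ & the set of directions $\e_i$ and $(\e_i\pm\e_j)/2$ with $i<j$\\
$c,C$ & positive constants that depend only on $K$ and $w$ (and on $b$, $g$ where these occur)\\
\hline
\end{tabular}
\end{footnotesize}
\end{center}
\vspace{-0.15in}
\caption{\footnotesize Notation. The constants $c,C$ may change from line to line.}
\label{tab:notation}
\end{table}

Table~\ref{tab:notation} summarizes our notation.
For $\x\sim\Nor(\zero,\BS)$ with precision matrix $\BO=\BS^{-1}\equiv\{\omega_{ij}\}$, the graph has an edge between $i\ne j$ when $\omega_{ij}\ne0$.
The \emph{signed graph} $\G(\BO)$ also records the sign of each such entry.

For a single well-conditioned model, the sample complexity of structure learning is of order $\kappa^{-2}\log N$ \citep{Wang10,Cai11}.
\citet{Misra20} showed that $O(\kappa^{-2}d\log N)$ samples suffice with no bound on the condition number.
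Joint estimators for several labelled tasks include those of \citet{Guo11}, \citet{Honorio12} and \citet{Danaher14}.

Without labels, the data follow a mixture of graphical models.
The usual approach is penalized expectation-maximization \citep{Zhou09,Lotsi13,Gao16}.
\citet{Hao18} give high-dimensional guarantees for such a method when it is started near the true parameters.
\citet{Saegusa16} cluster first, which requires differences between the population means.
For discrete variables, \citet{Anandkumar12} use rank tests and spectral methods under nondegeneracy conditions.

Gaussian mixtures with a fixed number of components can be learned without separation from polynomially many samples in $N$ \citep{Kalai10,Moitra10,Belkin10}.
For two components with arbitrary means, \citet{Hardt15} estimate the covariance matrices to entrywise accuracy $\delta$ from about $\delta^{-6}\log N$ samples.
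In one-parameter families, accuracy $\delta$ costs $\delta^{-(4K-2)}$ samples \citep{Heinrich18,Wu20}.
The same exponent was recently established for component covariances in fixed dimension \citep{Anon27}.
In growing dimension, sharp rates are known for location mixtures with identity covariance \citep{Doss23} and with an unknown common covariance \citep{Bui26}.
These rates need at least $N$ samples, and in both models all components have the same graph.
We know of no earlier sharp bound for tasks that differ in their covariance matrices when $N$ exceeds the sample size.

\section{Preliminaries}\label{sec:prelims}

We observe $M$ independent samples from
\begin{align}\label{eq:model}
P=\sum_{k=1}^Kw_k\,\Nor(\zero,\BS_k),\qquad w_k\ge w>0,\qquad\sum_kw_k=1,
\end{align}
where $N\ge2$ and $K\ge2$.
As in \citep{Honorio12}, every task has mean zero.
The weights are unknown.
The matrices $\BS_k$ need not be distinct, so $K$ is only an upper bound on the number of different tasks.
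Let $\BO_k=\BS_k^{-1}$.
Since the order of the tasks cannot be identified, our goal is to recover the set
\[
\G(P)\equiv\{\G(\BO_1),\dots,\G(\BO_K)\}.
\]
This set determines the \emph{support union}, which is the set of pairs that form an edge in at least one task.

\begin{assumption}\label{asm:strength}
In every $\BO_k$, each nonzero off-diagonal entry satisfies $|\omega_{ij}|\ge\kappa\sqrt{\omega_{ii}\omega_{jj}}$, where $\kappa\in(0,1)$.
\end{assumption}

\begin{assumption}\label{asm:bounded}
For every $k$, we have $\|\BS_k\|_2\le b$ and $\|\BO_k\|_*\le b$.
\end{assumption}

Neither assumption relates one task to another.
We measure estimation error by the Hausdorff distance $d_H$ between finite sets of matrices.
That is, $d_H\le\delta$ if every matrix in either set is within $\delta$, in the norm $\|\cdot\|_\infty$, of a matrix in the other set.

Our analysis uses three moment identities.
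For $\xi,\zeta\in\R^N$, let $X=\xi\T\x$ and $Y=\zeta\T\x$, and let
\begin{align}\label{eq:quu}
q_k=q_k(\xi)\equiv\xi\T\BS_k\xi,\qquad u_k\equiv\xi\T\BS_k\zeta,\qquad u'_k\equiv\zeta\T\BS_k\zeta.
\end{align}
Gaussian integration by parts gives, for $j\ge0$,
\begin{align}\label{eq:moments}
\begin{split}
\E[X^{2j}]&=(2j-1)!!\,\av{q^j},\qquad \E[X^{2j+1}Y]=(2j+1)!!\,\av{q^ju},\\
\E[X^{2j}Y^2]&=(2j-1)!!\,\av{q^ju'+2jq^{j-1}u^2}.
\end{split}
\end{align}
The \emph{activity} of a direction is $V(\xi)\equiv\av{q^2}-\av{q}^2$.
It measures how much the variance of $X$ changes across tasks.
For two variables $a\ne y$, take $\xi=\e_a$, $\zeta=\e_y$ and $v_k\equiv u'_k-\av{u'}$.
Their \emph{dependence score} is
\begin{align}\label{eq:score}
D(a,y)\equiv\max_{0\le j\le K-1}\ \max\big(\,|\av{q^ju}|\,,\ |\av{q^jv+2jq^{j-1}u^2}|\,\big).
\end{align}
By Eq.~\eqref{eq:moments}, both $V$ and $D$ are functions of the moments of $P$ of degree at most $2K$.

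\section{Consistency Analysis}\label{sec:consistency}

In this section, we state the sufficient and the necessary number of samples.
The failure probability is denoted by $\eta\in(0,1/2]$.

\subsection{Well-Conditioned Models}

We begin with the estimation of the covariance matrices.
This result makes no sparsity assumption.

\begin{theorem}\label{thm:cov}
Assume that $\zero\preceq\BS_k\preceq\I$ for all $k$, and let $\delta\in(0,1)$.
Suppose that
\begin{align}\label{eq:covbound}
M\ge C\left(\delta^{-(8-8/K)}\log\frac N\eta+\delta^{-(4K-2)}\log\frac1\eta\right).
\end{align}
Then, with probability at least $1-\eta$, the method of Section~\ref{sec:method} yields at most $K$ matrices at distance $d_H\le\delta$ from $\{\BS_1,\dots,\BS_K\}$.
For fixed $K$ and $w$, its running time is polynomial in $N$ and $M$.
\end{theorem}

Each of these matrices can be passed to a single-task method.
We use the linear program of \citet{Cai11}.

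\begin{theorem}\label{thm:graph}
Let Assumptions~\ref{asm:strength} and~\ref{asm:bounded} hold.
If
\[
M\ge C\left(\kappa^{-(8-8/K)}\log\frac N\eta+\kappa^{-(4K-2)}\log\frac1\eta\right),
\]
then a polynomial-time method returns $\G(P)$ with probability at least $1-\eta$.
\end{theorem}

\subsection{Models with Arbitrary Condition Number}

Next, we drop Assumption~\ref{asm:bounded}.
The tasks may now be nearly singular and may have unrelated scales.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{asm:strength} hold, and let every graph have degree at most $d$, where $d\ge1$.
If $M\ge C\kappa^{-(4K-2)}(d\log N+\log(1/\eta))$, then there is an estimator that returns $\G(P)$ with probability at least $1-\eta$.
\end{theorem}

This estimator minimizes a distance over the whole model class, and we do not claim that it is efficient.
By the next theorem, its exponent of $\kappa$ cannot be lowered.

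\subsection{Information-Theoretic Lower Bound}

\begin{theorem}\label{thm:lower}
Let $w\le1/(2K-1)$, $b\ge2$ and $\kappa\le c$.
Consider the models that satisfy Assumptions~\ref{asm:strength} and~\ref{asm:bounded} and have at most one edge per task.
Any method that returns $\G(P)$ with probability at least $2/3$ on all these models needs
\begin{align}\label{eq:lower}
M\ge c\left(\kappa^{-(8-8/K)}\log N+\kappa^{-(4K-2)}\right).
\end{align}
Any method that only returns the support union with this probability needs
\[
M\ge c\left(\kappa^{-(8-8/K)}\log N+\kappa^{-2K}\right).
\]
For $\delta\le c$, Eq.~\eqref{eq:lower} with $\delta$ in place of $\kappa$ also holds for the estimation problem of Theorem~\ref{thm:cov} with $\eta=1/3$.
\end{theorem}

Thus, for constant $\eta$, Theorems~\ref{thm:cov} and~\ref{thm:graph} are optimal up to constant factors.

The exponent $8-8/K$ comes from the last identity in Eq.~\eqref{eq:moments}.
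There, a squared covariance $u^2$ appears only in a sum with a variance term.
Suppose that the edge $(a,y)$ has strengths $\pm\kappa$ in two tasks, and that the variance of $x_a$ varies by $\rho$ across tasks.
Changes of size $\kappa^2/\rho$ in the variance of $x_y$ can then hide the edge, up to a remainder of size $\kappa^2\rho^{K-2}$.
These changes leave their own trace, of size $(\kappa^2/\rho)^2$, in the fourth moment of $x_y$.
The two effects balance at $\rho=\kappa^{2/K}$, where both equal $\kappa^{4-4/K}$.
Finding a signal of this size among $N$ candidates costs $\kappa^{-(8-8/K)}\log N$ samples.
Lemma~\ref{lem:key} shows that no configuration of tasks hides an edge better.
A related confounding, between means and variances, is known to slow down estimation in fixed dimension \citep{Ho16}.

\subsection{Comparison to the Labelled Problem}

Between labelled and unlabelled data there is an intermediate case.
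We may know that some samples share a task, without knowing which task it is.

\begin{theorem}\label{thm:groups}
Fix $g\ge2$.
Suppose that we observe $M$ independent groups.
Each group draws a hidden task $k$ with probability $w_k$, and contains $g$ independent samples from $\Nor(\zero,\BS_k)$.
Let Assumptions~\ref{asm:strength} and~\ref{asm:bounded} hold, with $w$, $b$ and $\kappa$ as in Theorem~\ref{thm:lower}.
Then the number of groups that is necessary and sufficient to return $\G(P)$ with probability $2/3$ is
\[
\Theta\big(\kappa^{-4}\log N+\kappa^{-(4K-2)}\big),
\]
and it is attained in polynomial time.
\end{theorem}

The exponent of $1/\kappa$ in front of $\log N$ is therefore $2$ with labels, $4$ with unlabelled groups, and $8-8/K$ with single unlabelled samples.

\section{Screening and Splitting Method}\label{sec:method}

The method rests on a dichotomy.
If the tasks differ in many directions, then the samples can be divided without error into groups of tasks, and we recurse.
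Otherwise, a small set of variables contains all the differences that matter, and we fit moments on this set only.
The search over all $N$ variables needs only the moderate accuracy $\eps_1$ below.
The highest accuracy $\eps_3$ is needed in a single direction.
Recursive partial clustering of mixtures goes back to \citet{Moitra10}.
The assembly of a matrix from low-dimensional fits extends an idea of \citet{Hardt15}.

For an accuracy parameter $\delta$, define
\begin{align}\label{eq:params}
\eps_1=\delta^{4-4/K},\quad\eps_2=\delta^{2K-1-\frac2{2K+1}},\quad\eps_3=\delta^{2K-1},\quad\gamma=\eps_1^3,\quad L=\Big\lceil\frac{M^3}{\eta\gamma^2}\Big\rceil.
\end{align}
Let $\BB$ be the class of zero-mean Gaussian mixtures, in any dimension, with exactly $K$ terms, weights at least $w/K$, and covariance matrices between $\zero$ and $\I$.
Let $\tau=C_1\delta$, where $C_1$ is the constant in Lemma~\ref{lem:line}.

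We divide the data into $K+1$ batches of equal size.
A call at depth $r$ receives a subset of the samples in batches $r,\dots,K+1$, and uses only those samples.
All moments are estimated by the median of means.

\paragraph{Screening step.}
From batch $r$, estimate the moments of degree at most $2K$ that involve at most two variables.
This gives plug-in estimates $\widehat V$ on $\DD$ and $\widehat D$, and an estimate of the pooled covariance $\av{\BS}$.
Choose a maximal family of directions $\xi\in\DD$ that have disjoint supports and satisfy $\widehat V(\xi)>2\eps_1$.
Let $A$ be the union of their supports.
For $a\in A$, let $Y_a=\{y\notin A:\widehat D(a,y)>2\eps_1\}$.
There are three cases.
\begin{enumerate}
\item[(a)] The family has at least $L$ members. Split along $L$ of them.
\item[(b)] Otherwise, some $Y_a$ has at least $L$ elements. Split along $\e_y$ for $L$ elements $y\in Y_a$.
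\item[(c)] Otherwise, fit on the set $B=A\cup\bigcup_{a\in A}Y_a$, which has at most $4L^2$ elements.
\end{enumerate}

\paragraph{Splitting step.}
Let $\xi_1,\dots,\xi_L$ be the chosen directions.
For samples in batches $r+1,\dots,K+1$, define
\[
s(\x,\x')=\frac1L\sum_{i=1}^L(\xi_i\T\x)^2(\xi_i\T\x')^2.
\]
Join two samples $\x',\x''$ if $|s(\x,\x')-s(\x,\x'')|\le2\gamma$ for every third sample $\x$.
Each connected component is passed to a call at depth $r+1$.

\paragraph{Fitting step.}
If $B$ is empty, return the pooled estimate.
Otherwise, let $\xi_0$ maximize $\widehat V$ over the directions in $\DD$ supported on $B$.
From batch $r+1$, estimate the moments of degree at most $4K-2$ of the variables in $B$.
Separately, estimate $\av{q(\xi_0)^j}$ for $j\le2K-1$.

Consider each set $S\subseteq B$ that contains the support of $\xi_0$ and has $|S|\le2K+2$.
Search a net of mesh $c\eps_3$ for a mixture $Q_S\in\BB$ on $S$ that matches the first estimates on $S$ within $2\eps_2$, and the second estimates within $2\eps_3$.

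Next, consider each such $S$ with $|S|\le2K$, and each covariance matrix $\A$ of $Q_S$.
For $i,j\in B$, take the covariance matrices of $Q_{S\cup\{i,j\}}$ whose $S\times S$ block is entrywise within $2\tau$ of $\A$.
Let $J_{ij}$ be the set of their $(i,j)$ entries.
If every $J_{ij}$ is nonempty and has diameter at most $10\tau$, return the matrix with entries $\min J_{ij}$ on $B\times B$ and with the pooled estimate elsewhere.

\begin{algorithm}[t]
\begin{footnotesize}
\caption{\textbf{Screening and splitting for unlabelled multi-task data.}}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} a depth $r$ and a set of samples (initially $r=1$ and all samples)
\STATE Run the screening step on batch $r$
\IF{case (a) or (b) holds}
\STATE Run the splitting step, and recurse on each component at depth $r+1$
\ELSE
\STATE Run the fitting step on batch $r+1$
\ENDIF
\STATE \textbf{Output:} all matrices returned by fitting steps
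\end{algorithmic}
\end{footnotesize}
\end{algorithm}

\medskip
Algorithm~\ref{alg:main} summarizes the method.
It aborts if the depth exceeds $K$, if a split has more than $K$ components, or if some $Q_S$ is not found.
Each net has $\delta^{-O(K^4)}$ points, and there are at most $(N+1)^{2K+2}$ sets $S$.
The running time is therefore polynomial for fixed $K$ and $w$.

\section{Concluding Remarks}\label{sec:conclusions}

We determined the sample complexity of multi-task structure learning without task labels, for every fixed number of well-conditioned, zero-mean tasks.
Missing labels preserve the logarithmic dependence on the dimension.
They raise its coefficient from $\kappa^{-2}$ to $\kappa^{-(8-8/K)}$, and they add a term that does not depend on the dimension.

Several questions remain.
Without Assumption~\ref{asm:bounded}, our bounds match only up to a factor $d\log N$.
For the support union alone, the coefficient of $\log N$ is sharp, but the dimension-free exponent is only located between $2K$ and $4K-2$.
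We have not treated tasks with different means.
Finally, our constants and the exponent of the running time grow quickly with $K$, and we have not tested the method on data.
It would be useful to know whether a penalized likelihood method attains the same rate.

\appendix

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:cov}}

We first prove four lemmas.
Throughout this subsection, $\delta$ is smaller than a suitable constant $c$.
We say that a polynomial has \emph{bounded coefficients} if they are at most $C$ in absolute value.
This holds for every monic polynomial of degree less than $2K$ with roots in $[0,1]$.
We also use that every symmetric matrix satisfies
\begin{align}\label{eq:polar}
\|\A\|_\infty\le2\max_{\zeta\in\DD}|\zeta\T\A\zeta|,\qquad|\xi\T\A\zeta|\le\|\A\|_\infty\|\xi\|_1\|\zeta\|_1.
\end{align}

The first lemma produces the exponent $8-8/K$.

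\begin{lemma}\label{lem:key}
Let $P\in\BB$ and $a\ne y$.
If $D(a,y)\le3\eps_1$ and $V(\e_y)\le3\eps_1$, then $|(\BS_k)_{ay}|\le C\delta$ for all $k$.
\end{lemma}

\begin{proof}
Use $q,u,v$ as in Eq.~\eqref{eq:score}, and order the tasks so that $|u_1|$ is largest.
Let $\|f\|$ be the sum of the absolute coefficients of a polynomial $f$.
For $\deg f\le K-1$, the hypotheses give
\begin{align}\label{eq:keyhyp}
|\av{f(q)u}|\le3\eps_1\|f\|,\qquad|\av{f(q)v+2f'(q)u^2}|\le3\eps_1\|f\|,\qquad\av{v^2}\le3\eps_1.
\end{align}
Let $\rho=\delta^{2/K}\ge\delta$. Then
\begin{align}\label{eq:rho}
\rho\sqrt{\eps_1}=\delta^2,\qquad\eps_1\rho^{-(K-2)}=\delta^2,\qquad\eps_1\rho^{-(K-1)}\le\delta.
\end{align}
The first inequality in Eq.~\eqref{eq:keyhyp}, applied to $\prod_{j\ne l}(x-q_j)$, gives
\begin{align}\label{eq:first}
|u_l|\prod_{j\ne l}|q_l-q_j|\le C\eps_1\qquad\text{for every }l.
\end{align}
Among the $K$ radii $R=\rho(8K)^i$ with $0\le i<K$, there is one for which no distance $|q_l-q_1|$ lies in $(R,8KR]$.
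Fix it, and let $G=\{l:|q_l-q_1|\le R\}$.
If $G=\{1\}$, then Eq.~\eqref{eq:first} and Eq.~\eqref{eq:rho} give $|u_1|\le C\delta$.

Suppose now that $|G|\ge2$. Define
\[
\pi(x)=\prod_{j\notin G}\frac{x-q_j}{q_1-q_j},\qquad f(x)=(x-q_1)\pi(x).
\]
Then $\deg f\le K-1$ and $\|f\|\le C\rho^{-(K-2)}$.
For $l\in G$, each factor of $\pi(q_l)$ is within $1/(8K)$ of $1$, so $7/8\le\pi(q_l)\le2$.
Hence $|f(q_l)|\le2R\le C\rho$, and
\[
f'(q_l)=\pi(q_l)\Big(1+\sum_{j\notin G}\frac{q_l-q_1}{q_l-q_j}\Big)\ge\frac78\Big(1-\frac K{8K-1}\Big)\ge\frac34.
\]
For $l\notin G$, we have $f(q_l)=0$ and
\[
|f'(q_l)|=\frac{\prod_{j\ne l}|q_l-q_j|}{\prod_{j\in G}|q_l-q_j|\ \prod_{j\notin G,\,j\ne l}|q_1-q_j|}.
\]
The denominator has $K-1$ factors, each at least $\rho$.
By Eq.~\eqref{eq:first} and Eq.~\eqref{eq:rho}, it follows that $|f'(q_l)u_l|\le C\delta$.

Finally, $|\av{f(q)v}|\le C\rho\sqrt{\eps_1}=C\delta^2$.
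The second inequality in Eq.~\eqref{eq:keyhyp} thus gives $\av{f'(q)u^2}\le C\delta^2$.
In this average, the terms with $l\in G$ sum to at least $cu_1^2$.
The other terms are at most $C\delta|u_1|$ in absolute value.
Therefore $u_1^2\le C\delta^2+C\delta|u_1|$, which proves the claim.
\end{proof}

The next two lemmas adapt known tools.
They are moment comparison by interpolation \citep{Wu20}, and projection on a random direction \citep{Kalai10,Hardt15}.

\begin{lemma}\label{lem:oned}
Let $z_1,\dots,z_{2K}\in[0,1]$ and $\alpha_1,\dots,\alpha_{2K}\in[-1,1]$ satisfy $|\sum_k\alpha_kz_k^j|\le\eps$ for $0\le j\le2K-1$.
Let $R\in(0,1]$.
Suppose that some $l$ has $|\alpha_l|\ge c$, and that $|z_k-z_l|\ge R$ whenever $\alpha_k\alpha_l<0$.
Let $\Pi_k=\prod_{j\ne k}(z_k-z_j)$ and $\Lambda=\max_kz_k-\min_kz_k$, and suppose that $\Lambda>0$.
Then, for every $k$,
\[
|\alpha_k\Pi_k|\le C\eps,\qquad R^{2K-1}\le C\eps,\qquad R^{2K-2}\le C\big(\eps+|\Pi_k|/\Lambda\big).
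\]
\end{lemma}

\begin{proof}
Write $\mu(f)=\sum_j\alpha_jf(z_j)$.
The first claim holds because $\alpha_k\Pi_k=\mu\big(\prod_{j\ne k}(x-z_j)\big)$.

Take a smooth $h\ge0$ with $h(z_l)=1$ that vanishes outside $(z_l-R,z_l+R)$ and has $|h^{(j)}|\le CR^{-j}$ for $j<2K$.
Then $|\mu(h)|\ge c$.
Expand the Newton interpolation polynomial of $h$ at the $2K$ nodes, with $z_k$ listed last.
A divided difference of order $j$ is at most $CR^{-j}$, also when nodes are repeated.
Hence
\[
c\le C\eps R^{-(2K-2)}+\big|h[z_1,\dots,z_{2K}]\big|\,|\alpha_k\Pi_k|.
\]
The last divided difference is at most $CR^{-(2K-1)}$, which gives the second claim.
It also equals $1/\Lambda$ times the difference of the two divided differences that omit the smallest and the largest node.
So it is at most $CR^{-(2K-2)}/\Lambda$, which gives the third claim.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $F_1,\dots,F_n$ be quadratic forms and let $\zeta_1,\dots,\zeta_n$ be vectors.
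There is $\xi=\sum_lt_l\zeta_l$, with all $t_l\in[0,1/n]$, such that $|F_l(\xi)|\ge|F_l(\zeta_l)|/(25n^4)$ for every $l$.
\end{lemma}

\begin{proof}
Draw the $t_l$ independently and uniformly, and let $\theta=1/(5n^2)$.
Given the other coefficients, $F_l(\xi)$ is a quadratic in $t_l$ with leading coefficient $F_l(\zeta_l)$.
It is smaller than $\theta^2|F_l(\zeta_l)|$ in absolute value only within distance $\theta$ of one of its two complex roots.
This event has probability at most $4\theta n$.
The union of the $n$ events has probability at most $4/5$.
\end{proof}

The last lemma shows that the highest accuracy is needed in only one direction.
The reason is that two distant mixtures with nearly equal moments have all their covariance matrices close to one line.

\begin{lemma}\label{lem:line}
Let $P,Q\in\BB$ be mixtures on the same variables, and let $\xi_0\in\DD$.
Suppose that:
\begin{enumerate}
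\item[(i)] the moments of $P$ and $Q$ of degree at most $4K-2$ differ by at most $3\eps_2$;
\item[(ii)] their values of $\av{q(\xi_0)^j}$ differ by at most $3\eps_3$ for $j\le2K-1$;
\item[(iii)] under $P$, we have $V(\zeta)\le V(\xi_0)+2\delta^2$ for all $\zeta\in\DD$.
\end{enumerate}
Then their sets of covariance matrices are at distance $d_H\le C_1\delta$, where $C_1$ depends only on $K$ and $w$.
\end{lemma}

\begin{proof}
List the matrices of both mixtures as $\BS_1,\dots,\BS_{2K}$.
Let $\alpha_k$ be the weight of $\BS_k$, with a positive sign for $P$ and a negative sign for $Q$.
Write $\mu(f)=\sum_k\alpha_kf_k$.
Let $\lambda=\delta^{(2K-1)/(2K+1)}$, so that
\begin{align}\label{eq:lambda}
\eps_2=\lambda\delta^{2K-2},\qquad\lambda^{2K+1}=\delta^{2K-1},\qquad\lambda^2\le\delta.
\end{align}

\emph{Part I. A separating direction.}
By Lemma~\ref{lem:generic} and Eq.~\eqref{eq:polar}, there is $\xi$ with $\|\xi\|_1\le1$ such that the numbers $q_k=q_k(\xi)\in[0,1]$ satisfy
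\begin{align}\label{eq:sep}
|q_k-q_l|\ge c\|\BS_k-\BS_l\|_\infty\qquad\text{for all }k,l.
\end{align}
If every $q_k$ is within $\delta$ of a value from the other mixture, we are done.
Otherwise, Lemma~\ref{lem:oned} applies with $R=\delta$ and $\eps=3\eps_2$.
Since $\lambda$ is small, its third claim gives $|\Pi_k|\ge c\delta^{2K-2}\Lambda$ for every $k$.
Its first claim then gives $\delta\le\Lambda\le C\lambda$.

\emph{Part II. The matrices are close to a line.}
Renumber so that $q_1$ is the smallest value and $q_2$ is the largest.
For $k\ge3$, let $g_k(x)=\prod_{l\notin\{1,2,k\}}(x-q_l)$, which has degree $2K-3$.
Then
\begin{align}\label{eq:gk}
|g_k(q_k)|\ge\frac{|\Pi_k|}{\Lambda^2}\ge\frac{c\,\delta^{2K-2}}{\lambda},\qquad\max_l|g_k'(q_l)|\le C\lambda^{2K-4}.
\end{align}
Fix $\zeta\in\DD$, and define $u,u'$ by Eq.~\eqref{eq:quu}.
Let $f$ have degree at most $2K-2$ and bounded coefficients.
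By (i) and Eq.~\eqref{eq:moments},
\begin{align}\label{eq:three}
|\mu(f(q))|,\quad|\mu(f(q)u)|,\quad|\mu(f(q)u'+2f'(q)u^2)|\ \le\ C\eps_2.
\end{align}
Write $u=\ell(q)+r$ and $u'=\tilde\ell(q)+\tilde r$, where $\ell,\tilde\ell$ are affine and $r,\tilde r$ vanish at the indices $1$ and $2$.
By Eq.~\eqref{eq:polar} and Eq.~\eqref{eq:sep}, $\ell$ and $\tilde\ell$ have bounded coefficients.
We have
\[
\alpha_kg_k(q_k)r_k=\mu(g_k(q)r)=\mu(g_k(q)u)-\mu(g_k(q)\ell(q)),
\]
and this is at most $C\eps_2$ in absolute value.
By Eq.~\eqref{eq:gk}, $|r_k|\le C\lambda^2$.

Next, write $u^2=2\ell(q)u-\ell(q)^2+r^2$.
Eq.~\eqref{eq:three} controls the first two terms and Eq.~\eqref{eq:gk} controls the third, so $|\mu(g_k'(q)u^2)|\le C(\eps_2+\lambda^{2K})$.
By Eq.~\eqref{eq:three} again, the same bound holds for $\mu(g_k(q)u')$, and hence for $\mu(g_k(q)\tilde r)=\alpha_kg_k(q_k)\tilde r_k$.
With Eq.~\eqref{eq:lambda}, this gives
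\[
|\tilde r_k|\le C\big(\lambda^2+\lambda^{2K+1}\delta^{-(2K-2)}\big)\le C\delta.
\]
Let $\BG=\BS_2-\BS_1$ and $t_k=(q_k-q_1)/\Lambda\in[0,1]$.
Then $\tilde r_k=\zeta\T(\BS_k-\BS_1-t_k\BG)\zeta$.
Since $\zeta\in\DD$ was arbitrary,
\begin{align}\label{eq:collinear}
\|\BS_k-\BS_1-t_k\BG\|_\infty\le C\delta\qquad\text{for all }k.
\end{align}

\emph{Part III. The direction $\xi_0$ detects this line.}
Let $\bar t$ and $\sigma^2$ be the mean and the variance of $t$ under $P$.
Since $t_1=0$ and $t_2=1$, the averages of $(t-\bar t)^2$ under $P$ and under $Q$ sum to at least $c$.
By Eq.~\eqref{eq:three}, they differ by at most $C\eps_2/\Lambda^2\le C\lambda$.
Hence $\sigma\ge c$.

By Eq.~\eqref{eq:collinear}, $\sqrt{V(\zeta)}$ is within $C\delta$ of $\sigma|\zeta\T\BG\zeta|$ for every $\zeta\in\DD$.
So (iii) and Eq.~\eqref{eq:polar} give $\|\BG\|_\infty\le2|\xi_0\T\BG\xi_0|+C\delta$.
Using Eq.~\eqref{eq:collinear} once more,
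\[
\|\BS_k-\BS_l\|_\infty\le2|q_k(\xi_0)-q_l(\xi_0)|+C\delta\qquad\text{for all }k,l.
\]
By (ii) and the second claim of Lemma~\ref{lem:oned}, every $q_k(\xi_0)$ is within $C\delta$ of a value from the other mixture.
This proves the lemma.
\end{proof}

We use the following property of the median of means \citep{Lugosi19}.
Given $n\ge C\log(m/\eta')$ independent samples, the means of $m$ functions of variance at most $C$ can be estimated simultaneously within $C\sqrt{\log(m/\eta')/n}$, with probability at least $1-\eta'$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cov}}]
We show that Algorithm~\ref{alg:main} returns a list at distance $d_H\le C\delta$.
This suffices.
Indeed, running it with a small multiple of $\delta$ gives distance $\delta/3$.
A maximal sublist with pairwise distances above $2\delta/3$ then has at most $K$ members and distance at most $\delta$.

For a nonempty $T\subseteq\{1,\dots,K\}$ and $r\le K$, define the \emph{ideal call} $(T,r)$.
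It is the call at depth $r$ that receives exactly those samples in batches $r,\dots,K+1$ whose hidden labels lie in $T$.
Given which samples these are, they are independent draws from the mixture of the tasks in $T$.
After repeating terms, this mixture belongs to $\BB$.
In Parts I--III, we fix an ideal call, and all averages refer to this mixture.
We use five events, each of which fails with probability at most $\eta'=\eta/(5K2^K)$.

\emph{Part I. Screening.}
The first event is that every label occurs at least $cM\ge3$ times in every batch.
It follows from the Chernoff bound.
The second event is that $\widehat V$, $\widehat D$ and the entries of the pooled estimate all have error at most $\eps_1$.
These depend on at most $CN^2$ moments, so the first term of Eq.~\eqref{eq:covbound} suffices.

In cases (a) and (b), we claim that
\begin{align}\label{eq:active}
\frac1L\sum_{i=1}^LV(\xi_i)\ge c\,\eps_1^2.
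\end{align}
In case (a), every term exceeds $\eps_1$.
In case (b), every chosen $y$ has $\eps_1<D(a,y)\le2K\av{|u|+|v|}$.
Hence $\eps_1^2\le8K^2(\av{(\BS)_{ay}^2}+V(\e_y))$.
We sum over $y$, and use $\sum_y(\BS_k)_{ay}^2\le\|\BS_k\|_2^2\le1$ and $1/L\le\eps_1^6$.
This proves Eq.~\eqref{eq:active}.

In case (c), we claim that the pooled estimate is within $C\delta$ of every $\BS_k$, $k\in T$, outside $B\times B$.
Consider an entry $(i,j)$ with $j\notin B$.
By maximality of the family, every direction in $\DD$ supported outside $A$ has $V\le3\eps_1\le3\delta^2$.
If $i\notin A$, the entry therefore varies by at most $C\delta$ across tasks.
If $i\in A$, then $j\notin Y_i$, so $D(i,j)\le3\eps_1$.
By Lemma~\ref{lem:key}, the entry is then at most $C\delta$ in absolute value in every task.
The claim follows in both cases.

\emph{Part II. Splitting.}
Condition on batch $r$ and on the labels in the later batches.
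Let $\phi(\x)=((\xi_i\T\x)^2)_{i\le L}$.
In task $k$, its mean $\mathbf m_k=(q_k(\xi_i))_{i\le L}$ has squared norm at most $L$.
Its covariance matrix has entries $2(\xi_i\T\BS_k\xi_j)^2$.
The $\xi_i$ are orthogonal and have norm at most $1$, so the rows of this matrix sum to at most $2$.
Its spectral norm is thus at most $2$.

Consequently, for two different samples with labels $k$ and $l$, the statistic $s$ has mean $H_{kl}=\mathbf m_k\T\mathbf m_l/L$ and variance at most $(4L+2L+2L)/L^2=8/L$.
The third event is that $s$ is within $\gamma$ of its mean for all such pairs.
By Chebyshev's inequality, it fails with probability at most $8M^2/(L\gamma^2)\le\eta'$.

On this event, samples with the same label are joined.
If samples with labels $l$ and $l'$ are joined, then $\max_{k\in T}|H_{kl}-H_{kl'}|\le4\gamma$.
Suppose that there were only one component.
Then $\max_{k\in T}|H_{kl}-H_{kl'}|\le4K\gamma$ for all $l,l'\in T$, and so $\|\mathbf m_l-\mathbf m_{l'}\|_2^2/L\le8K\gamma$.
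The left side of Eq.~\eqref{eq:active} is half of a weighted average of these numbers.
Since $\gamma=\eps_1^3$, this is a contradiction for small $\delta$.
Thus the split partitions $T$ into at least two parts, and the recursive calls are ideal calls.

\emph{Part III. Fitting.}
If $B$ is empty, Part I already shows that the pooled estimate is accurate.
Otherwise, condition on batch $r$, which determines $B$ and $\xi_0$.
The fourth event is that the estimated moments on $B$ have error at most $\eps_2$.
The logarithm of their number is at most $C\log L\le C\log(M/\eta)$.
So we need $M\ge C\eps_2^{-2}\log(M/\eta)$.
This follows from the second term of Eq.~\eqref{eq:covbound}, because $\eps_2^{-2}=(\eps_3^{-2})^{1-\theta}\le M^{1-\theta}$ with $\theta=2/(4K^2-1)$.
The fifth event is that the estimates in direction $\xi_0$ have error at most $\eps_3$.
It needs $M\ge C\eps_3^{-2}\log(1/\eta)$, which is the second term of Eq.~\eqref{eq:covbound}.

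On these events, the point of the net closest to the true marginal on $S$ is feasible, so $Q_S$ exists.
Hypotheses (i) and (ii) of Lemma~\ref{lem:line} hold for this marginal and $Q_S$.
Hypothesis (iii) holds by the choice of $\xi_0$, since $\eps_1\le\delta^2$.
Hence the matrices of every $Q_S$ are at distance $d_H\le\tau$ from $\{(\BS_k)_{SS}:k\in T\}$.

Suppose that the pair $(S,\A)$ returns a matrix.
Choose $k\in T$ such that $(\BS_k)_{SS}$ is within $\tau$ of $\A$.
Every $J_{ij}$ then contains a number within $\tau$ of $(\BS_k)_{ij}$.
So the returned matrix is within $11\tau$ of $\BS_k$ on $B\times B$.

Conversely, fix $k\in T$.
For each other $l\in T$, choose an entry in $B\times B$ where $\BS_k-\BS_l$ is largest in absolute value.
Let $S$ consist of the indices of these entries and the support of $\xi_0$, so that $|S|\le2K$.
Let $\A$ be a matrix of $Q_S$ within $\tau$ of $(\BS_k)_{SS}$.
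As above, every $J_{ij}$ is nonempty.
Any matrix that contributes to $J_{ij}$ approximates some $\BS_l$ that is within $4\tau$ of $\BS_k$ on $S\times S$, and hence on $B\times B$.
So all of $J_{ij}$ is within $5\tau$ of $(\BS_k)_{ij}$, and the pair $(S,\A)$ returns a matrix with that accuracy.
Together with Part I, the returned list is at distance $d_H\le C\delta$ from $\{\BS_k:k\in T\}$.

\emph{Part IV. Recursion.}
There are at most $K2^K$ ideal calls, so all their events hold with probability at least $1-\eta$.
The first call is ideal.
By Part II and induction, every call is ideal, and a call at depth $r$ has $|T|\le K-r+1$.
So the depth never exceeds $K$, and the label sets of the calls in case (c) partition $\{1,\dots,K\}$.
Part III completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}

\begin{proof}
Apply Theorem~\ref{thm:cov} to $\x/\sqrt b$, and scale back.
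We obtain a list at distance $d_H\le\delta\equiv\kappa/(5b^3)$ from the true matrices.
Let $\widehat\BS$ be a member of the list, and let $\BS_k$ be any true matrix within $\delta$ of it.
Following \citet{Cai11}, let $\widehat{\z}$ minimize $\|\z\|_1$ subject to $\|\widehat\BS\z-\e_i\|_\infty\le b\delta$.
The column $\BO_k\e_i$ is feasible, so $\|\widehat{\z}\|_1\le b$.
Therefore
\[
\|\widehat{\z}-\BO_k\e_i\|_\infty\le b\,\|\BS_k\widehat{\z}-\e_i\|_\infty\le2b^2\delta<\frac\kappa{2b}.
\]
The diagonal entries of $\BO_k$ are at least $1/b$, so its nonzero off-diagonal entries are at least $\kappa/b$ in absolute value.
Thresholding every column at $\kappa/(2b)$ gives $\G(\BO_k)$.
Doing so for the whole list gives exactly $\G(P)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We first show that a difference between two graphs is visible in a sparse direction.
As in \citep{Misra20}, we work on the union of the competing neighborhoods.

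\begin{lemma}\label{lem:witness}
Let $\BO=\BS^{-1}$ and $\BO'=\BS'^{-1}$ satisfy Assumption~\ref{asm:strength} and have degree at most $d$.
If $\G(\BO)\ne\G(\BO')$, then some $\zeta$ with at most $4d+2$ nonzero entries has $\zeta\T\BS\zeta=1$ and $|\zeta\T\BS'\zeta-1|\ge\kappa/5$.
\end{lemma}

\begin{proof}
Let the signed graphs differ at $(i,j)$, and let $\theta=\kappa/5$.
Let $S$ contain $i$, $j$ and their neighbors in both graphs.
By the Schur complement formula, $(\BS_{SS})^{-1}$ and $\BO$ have the same $\{i,j\}$ block $\W$.
Likewise, $(\BS'_{SS})^{-1}$ and $\BO'$ have the same block $\W'$.

If the claim fails, then $(1-\theta)\BS_{SS}\preceq\BS'_{SS}\preceq(1+\theta)\BS_{SS}$.
Inverting gives $-2\theta\W\preceq\W'-\W\preceq2\theta\W$.
Thus $|\omega_{ij}-\omega'_{ij}|\le2\theta\sqrt{\omega_{ii}\omega_{jj}}$, and the diagonal of $\W'$ is at least $1-2\theta$ times that of $\W$.
On the other hand, the signs differ, so Assumption~\ref{asm:strength} gives
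\[
|\omega_{ij}-\omega'_{ij}|\ge\kappa(1-2\theta)\sqrt{\omega_{ii}\omega_{jj}}\ge3\theta\sqrt{\omega_{ii}\omega_{jj}}.
\]
This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Consider the halfspaces whose normal vectors have at most $s=K(4d+2)$ nonzero entries.
They form a union of at most $N^s$ classes of VC dimension at most $s+1$.
So their VC dimension is at most $Cd\log N$.
By the VC inequality \citep{Devroye01}, with probability at least $1-\eta$ all their empirical probabilities have error at most
\[
\eps=C\sqrt{(d\log N+\log(1/\eta))/M}.
\]
The estimator takes any model $Q$ in the class that matches these empirical probabilities within $\eps$, and returns $\G(Q)$.
On the above event such a $Q$ exists, and it is within $2\eps$ of $P$ on all these halfspaces.

Suppose that $\G(Q)\ne\G(P)$.
Then one of the two mixtures has a matrix $\BS$ whose signed graph differs from those of all the matrices $\BS'_1,\dots,\BS'_K$ of the other.
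By Lemmas~\ref{lem:witness} and~\ref{lem:generic}, there is $\xi$ with at most $s$ nonzero entries such that $\xi\T\BS\xi\le1$ and $|\xi\T(\BS'_l-\BS)\xi|\ge c\kappa$ for all $l$.

The functions $h_j(t)=t^{2j}e^{-t^2/2}/(2j-1)!!$ have bounded total variation for $0\le j<2K$.
Hence the expectations of $h_j(\xi\T\x)$ under $P$ and $Q$ differ by at most $C\eps$.
For $t\sim\Nor(0,q)$,
\[
\E[h_j(t)]=(1+q)^{-1/2}\Big(\frac q{1+q}\Big)^j.
\]
We apply Lemma~\ref{lem:oned} to the nodes $q/(1+q)$ of the $2K$ components, with their signed weights multiplied by $(1+q)^{-1/2}$.
The node of $\BS$ has $q\le1$.
So its weight is at least $w/\sqrt2$ in absolute value, and it is at distance at least $c\kappa$ from all nodes of the other mixture.
The lemma gives $\kappa^{2K-1}\le C\eps$, which contradicts the assumed bound on $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The following bound is the usual Hermite expansion for moment-matched mixtures \citep{Wu20}, written for covariance matrices.

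\begin{lemma}\label{lem:chi}
Let $P$ and $Q$ be finite mixtures of laws $\Nor(\zero,\I+\BD)$ with $\|\BD\|_2<1$.
Let $\varphi$ be the standard Gaussian density, and suppose that the density of $P$ is at least $c\varphi$.
Let $R_j(\z)$ be the average of $(\z\T\BD\z)^j$ under $Q$ minus its average under $P$.
Let $\|R_j\|$ be the sum of the absolute coefficients of this polynomial.
Then ${\rm KL}(Q\|P)\le C\sum_{j\ge1}\|R_j\|^2$.
\end{lemma}

\begin{proof}
Let $h$ be the density of $Q$ minus that of $P$, divided by $\varphi$.
Since $\|\BD\|_2<1$, we have $h\in L^2(\varphi)$.
Moreover, ${\rm KL}(Q\|P)\le\chi^2(Q\|P)\le C\int h^2\varphi$.
The generating function of the Hermite coefficients of $h$ is
\[
\int h(\x)\,e^{\z\T\x-\|\z\|_2^2/2}\,\varphi(\x)\,d\x=\sum_{j\ge1}\frac{R_j(\z)}{2^jj!}.
\]
Let $R_{j,\beta}$ be the coefficient of $\z^\beta$ in $R_j$.
By Parseval's identity,
\[
\int h^2\varphi=\sum_{j\ge1}\sum_{|\beta|=2j}\frac{\beta!\,R_{j,\beta}^2}{4^j(j!)^2}.
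\]
The claim follows from $\beta!\le(2j)!\le4^j(j!)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Each construction changes two variables.
All other variables are independent standard Gaussians in every task.
For small $\kappa$, Assumption~\ref{asm:bounded} holds with $b=2$.
The strength of the only possible edge is the absolute correlation of the two variables.

We use two standard facts \citep{Tsybakov09}.
First, testing $P$ against $Q$ with error at most $1/3$ requires $M\,{\rm KL}(Q\|P)\ge c$.
Second, if $n\ge4$ models satisfy ${\rm KL}(Q_i\|P)\le\beta$, then identifying $i$ with error at most $1/3$ requires $M\beta\ge c\log n$.

\emph{Part I. The term with $\log N$.}
Let all weights be $1/K$.
Let $\rho=\kappa^{2/K}$ and $\nu=\kappa^2/\rho=\rho^{K-1}\le\rho$.
By Lagrange interpolation, there are numbers $a_1,\dots,a_{K-1}$, depending only on $K$, such that $f'(0)=\sum_{k<K}a_kf(k-1)$ whenever $\deg f\le K-2$.
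Define
\begin{align*}
(\theta_1,u_1,v_1)&=(0,\ 2\kappa,\ -8\nu a_1),\qquad(\theta_K,u_K,v_K)=(0,\ -2\kappa,\ -8\nu a_1),\\
(\theta_k,u_k,v_k)&=((k-1)\rho,\ 0,\ -16\nu a_k)\qquad\text{for }1<k<K.
\end{align*}
With this choice,
\begin{align}\label{eq:cancel}
\sum_k\big(f(\theta_k)v_k+2f'(\theta_k)u_k^2\big)=-16\nu\rho f'(0)+16\kappa^2f'(0)=0\qquad\text{if }\deg f\le K-2.
\end{align}
For $y\in\{2,\dots,N\}$, let task $k$ have the following perturbation of the identity on the variables $(1,y)$:
\[
\BD_k=\begin{bmatrix}\theta_k&u_k\\u_k&v_k\end{bmatrix}\ \text{ under }Q_y,\qquad
\BD_k=\begin{bmatrix}\theta_k&0\\0&0\end{bmatrix}\ \text{ under }P.
\]
The model $P$ does not depend on $y$, has no edges, and has density at least $\varphi/K$.
The model $Q_y$ satisfies Assumption~\ref{asm:strength}, and its support union is the single edge $(1,y)$.
We have
\[
R_j(s,t)=\frac1K\sum_k\Big((\theta_ks^2+2u_kst+v_kt^2)^j-(\theta_ks^2)^j\Big).
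\]
Odd powers of $t$ cancel between tasks $1$ and $K$.
Since $|\theta_k|\le C\rho$, $|u_k|\le2\sqrt{\rho\nu}$ and $|v_k|\le C\nu$, the coefficient of $s^{2j-2i}t^{2i}$ is at most $C^j\rho^{j-i}\nu^i$ in absolute value.
For $i=0$, it vanishes.
For $i\ge2$, it is at most $C^j\rho^{j-2}\nu^2$.
For $i=1$, it equals $j/K$ times the sum in Eq.~\eqref{eq:cancel} with $f(x)=x^{j-1}$.
So it vanishes for $j<K$, and it is at most $C^j\rho^{j-1}\nu=C^j\rho^{j-K}\nu^2$ for $j\ge K$.

Altogether, $\|R_j\|\le C^j\rho^{\max(j-K,0)}\nu^2$.
For small $\kappa$, Lemma~\ref{lem:chi} gives
\[
{\rm KL}(Q_y\|P)\le C\nu^4=C\kappa^{8-8/K}.
\]
Recovering the support union identifies $y$, so $M\ge c\kappa^{-(8-8/K)}\log N$ when $N\ge5$.
When $N\le4$, we test $P$ against $Q_2$ instead.

\emph{Part II. The dimension-free term.}
Let $n=2K-1$ and $\lambda=\kappa/(1-\cos(\pi/n))$.
Let $\BD$ have zero diagonal and off-diagonal entry $\lambda t$.
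For $J$ uniform on $\{0,\dots,n-1\}$, take
\[
t=1-\cos\frac{2\pi J}n\ \text{ under }P,\qquad t=1-\cos\frac{\pi(2J+1)}n\ \text{ under }Q.
\]
Each mixture has $K$ distinct components, with weights at least $1/n$.
Every nonzero value of $\lambda t$ is at least $\kappa$.
The empty graph belongs to $\G(P)$ but not to $\G(Q)$, and the density of $P$ is at least $\varphi/n$.

The average of a trigonometric polynomial of degree less than $n$ over $n$ equally spaced angles does not depend on their offset.
Hence $R_j=0$ for $j\le2K-2$.
Also $\|R_j\|\le2(4\lambda)^j$ for all $j$.
Lemma~\ref{lem:chi} gives ${\rm KL}(Q\|P)\le C\kappa^{4K-2}$.
With Part I, this proves Eq.~\eqref{eq:lower}.

\emph{Part III. The support union.}
Let all weights be $1/K$, and let $\psi_k=\pi/2+2\pi k/K$.
Choose $\lambda=C\kappa$ so that every nonzero value of $\lambda|\sin\psi_k|$ is at least $\kappa$.
Take
\[
\BD_k=\lambda\begin{bmatrix}\cos\psi_k&\sin\psi_k\\\sin\psi_k&-\cos\psi_k\end{bmatrix}\ \text{ under }Q,\qquad\BD_k=\lambda\cos\psi_k\,\I\ \text{ under }P.
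\]
Then $Q$ has an edge and $P$ has none.
The density of $P$ is at least $\varphi/K$.
At $\z=(\cos\theta,\sin\theta)$, the form $\z\T\BD_k\z$ equals $\lambda\cos(\psi_k-2\theta)$ under $Q$, and $\lambda\cos\psi_k$ under $P$.
As in Part II, $R_j=0$ for $j<K$, and $\|R_j\|\le(C\kappa)^j$.
Hence ${\rm KL}(Q\|P)\le C\kappa^{2K}$.

\emph{Part IV. Estimation.}
Within each of Parts I and II, the models are pairwise at distance $d_H\ge\kappa$.
After halving all covariance matrices, they satisfy the hypothesis of Theorem~\ref{thm:cov}.
With $\kappa=5\delta$, an estimate of accuracy $\delta$ identifies the model.
This proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:groups}}

\begin{proof}
For the upper bound, let $\x,\x'$ be two members of a group.
In Algorithm~\ref{alg:main}, set $\eps_1=\delta^2$, and replace the dependence score by
\[
D(a,y)=\E[x_ax_yx'_ax'_y]=\av{(\BS)_{ay}^2}.
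\]
All other steps use the first member of each group, and splits keep the groups intact.
Since $\sum_yD(a,y)\le1$, we have $|Y_a|\le1/\eps_1<L$ whenever the estimates are accurate.
So case (b) does not occur.
The conclusion of Lemma~\ref{lem:key} follows directly from $D(a,y)\le3\delta^2$.
The rest of the proof of Theorem~\ref{thm:cov} requires of $\eps_1$ only that $\eps_1\le\delta^2$ and $M\ge C\eps_1^{-2}\log(N/\eta)$.
We conclude as in the proof of Theorem~\ref{thm:graph}.

For the lower bound, view the two perturbed variables of a group as one vector in $\R^{2g}$.
Its perturbation matrix is $\I_g\otimes\BD_k$, so Lemma~\ref{lem:chi} applies.
In Part I of the proof of Theorem~\ref{thm:lower}, set all $\theta_k$ and $v_k$ to zero.
Then $R_1=0$ and $\|R_j\|\le(4g\kappa)^j$, which gives $M\ge c\kappa^{-4}\log N$.
In Part II, $R_j$ is still a multiple of the difference of the $j$-th moments of $t$.
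So it vanishes for $j\le2K-2$, and $\|R_j\|\le2(4g\lambda)^j$.
This gives $M\ge c\kappa^{-(4K-2)}$.
\end{proof}

\end{document}
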